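\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Estimating unbalanced optimal transport\\ from any fixed fraction of the points}
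\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each point of two or more finite point clouds is observed with a fixed probability $s$, and that nothing is known about the other points. The clouds cannot then be estimated consistently, and plug-in estimators of transport costs can be wrong by a constant per point. We prove that the Kantorovich--Rubinstein transport cost and the optimal barycenter cost of the \emph{complete} clouds can nevertheless be estimated with vanishing error per point. This holds for every $s>0$, uniformly over all clouds, metric spaces and mass penalties. Linear statistics of optimal plans and barycenters can be located up to the ambiguity among nearly optimal solutions. These results follow from one theorem: the value of a weighted fractional matching problem of bounded rank on $n$ points can be recovered up to $o(n)$ from its restriction to a random $s$-fraction of the points. The proof uses compactness and gives no rate. We show that the error per point cannot be of smaller order than $1/\log n$, and that the theorem fails for integer matchings of rank three for every $s<1$.
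\end{abstract}

\section{Introduction}

Optimal transport (OT) is a common tool for comparing point patterns, and its unbalanced variants (UOT) apply when the patterns differ in size. One use is colocalization analysis in super-resolution microscopy, where molecules of two or more species are matched if they lie close together \citep{tameling,naas}. The data in such an experiment are incomplete. A molecule is seen only if a marker attaches to it. This happens with some probability $s<1$, and longer exposure does not reveal the remaining molecules.

\citet{hundrieser} describe this situation by a Bernoulli model and bound the error of plug-in estimators for the Kantorovich--Rubinstein distance, plan and barycenter. Their bounds vanish only as $s\to1$. They also point out that, for fixed $s$, their estimator of the underlying measure has an error that does not vanish. This leaves open whether the transport quantities of the complete clouds can be recovered at a fixed labelling efficiency. We show that they can, however small the efficiency is and whatever the geometry.

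\subsection{Kantorovich--Rubinstein Quantities and the Bernoulli Model}

Let $(\cY,d)$ be a metric space. A \emph{cloud} is a finite list of points of $\cY$, with repetitions allowed, each carrying a mass in $[0,1]$. We identify it with the corresponding measure $\mu$ and write $\M(\mu)$ for its total mass. Let $\Pi_\le(\mu,\nu)$ be the set of non-negative measures on $\cY^2$ whose marginals are dominated by $\mu$ and $\nu$. For $p\ge1$ and $C>0$, the $(p,C)$-Kantorovich--Rubinstein distance (KRD), in the form studied by \citet{heinemann}, is given by
\[
\KR_{p,C}^p(\mu,\nu)=\min_{\pi\in\Pi_\le(\mu,\nu)}\mathcal C(\pi),\qquad
\mathcal C(\pi)=\int d^p\,\mathrm d\pi+C^p\Big(\frac{\M(\mu+\nu)}2-\M(\pi)\Big).
\]
The minimizers are the \emph{UOT plans}. A \emph{barycenter} of clouds $\mu^1,\dots,\mu^J$ minimizes the Fr\'echet functional
\[
F(\xi)=\frac1J\sum_{i=1}^J\KR^p_{p,C}(\mu^i,\xi)
\]
over finitely supported measures $\xi$ on $\cY$. We write $F^\star$ for the infimum.

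An \emph{$s$-sample} of a finite set contains each element independently with probability $s$. In the \emph{Bernoulli model} we observe an $s$-sample of the $n$ points of all clouds, where $s\in(0,1)$ is known. For each observed point we learn its location, its mass and its cloud. We learn nothing about the other points, not even their number. Transport costs are at most $C^pn$, so we measure errors on this scale.

\begin{example}[Bias of the plug-in estimator]
Let $\mu=\nu$ consist of $n/2$ unit masses at mutual distances at least $C$. The plug-in estimator gives mass $1/s$ to each observed point. Its expected transport cost is $C^p(1-s)n/2$, while the true cost is zero.
\end{example}

\subsection{On Estimation from Incomplete Samples}

If distinct locations are at least $C$ apart, then $\KR^p_{p,C}$ is a multiple of the total variation distance, for which the plug-in estimator can be improved by a logarithmic factor in sample size \citep{valiant,jiao}. Related methods predict what a larger sample would show \citep{good,orlitsky,hao}. These methods use that the functional is a sum over locations, which a transport cost in general is not. Logarithmic factors in the minimax estimation of Euclidean Wasserstein distances are studied by \citet{nilesweed} and \citet{kato}. Subsampling and mini-batch schemes \citep{sommerfeld,fatras} have a bias that depends on the geometry, and it need not be small when half of the points are kept.

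The problem can also be viewed as estimating a matching number from a random induced subgraph. \citet{klusowski} study this observation scheme for the number of connected components, which requires assumptions on the graph. For matchings, vertex sampling gives an approximation factor that grows as the sampling rate falls \citep{assadi}, and linearly many edge samples give a constant factor \citep{kapralov}. In graphs of bounded degree, local algorithms achieve an additive error $\eps n$ \citep{kuhn,nguyen}. Without a degree bound, \citet{bhattacharya} achieve this error for matchings, and \citet{beretta} for OT with arbitrary costs, from a subquadratic number of matrix entries. Their algorithms choose these entries adaptively among all $n$ points, which the Bernoulli model does not allow. To our knowledge, no consistency result was available for a fixed fraction of the points of an unknown, unrestricted instance.

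\subsection{Contributions: Consistency at Every Labelling Efficiency}

We prove the following for every $s>0$.
\begin{enumerate}
\item[(\textsf A)] The value of any weighted fractional matching problem of bounded rank can be estimated from an $s$-sample with expected error at most $\eps n+K\sqrt n$. Here $\eps>0$ is arbitrary, and $K$ depends only on $\eps$, $s$ and the rank (Theorem~\ref{thm:main}).
\item[(\textsf B)] The same bound, multiplied by $C^p$, holds for $\KR^p_{p,C}(\mu,\nu)$ and for $F^\star$ (Theorems~\ref{thm:krd} and~\ref{thm:bary}). It involves no dimension, covering number or cardinality of the ground space.
\item[(\textsf C)] Linear statistics of UOT plans and of barycenters have confidence intervals that essentially contain only values attained by nearly optimal solutions (Theorems~\ref{thm:plan} and~\ref{thm:bary}).
\item[(\textsf D)] Empirical transport costs can be extrapolated to any fixed multiple of the observation time, and an optimal assignment cost can be estimated from a submatrix of vanishing relative size (Section~\ref{sec:app}).
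\end{enumerate}
These results concern the information contained in the data. We obtain neither an explicit $K$ nor an efficient algorithm.

The difficulty comes from points with many possible partners. Such a point may have a single useful partner, because all the others are needed by unobserved points. The proof therefore replaces the dual constraints by a sparse system of stronger constraints that is described by $o(n)$ bits and can be evaluated on the sample. For sparse systems, thinning is undone by analytic continuation in the sampling probability.

Several ingredients have known antecedents. Lemma~\ref{lem:sparse} is a version of the sparsification lemma of \citet{ipz} that can be evaluated on a sample. It is also close in spirit to hypergraph containers \citep{balogh,saxton}, which \citet{blais} use in property testing. The choice of scale in Lemma~\ref{lem:short} resembles strong regularity \citep{alon}. The counting identity \eqref{eq:loo} is of the kind used by \citet{gaertner}. The passage from a stability statement to an estimator is a convex duality argument, as in \citet{polyanskiy}.

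\section{Kantorovich--Rubinstein Distances under Thinning}

In this section we treat a general linear program and then specialize to the KRD. Omitted proofs are given in Appendix~\ref{app:proofs}.

\subsection{Stability of Packing Problems}

A \emph{packing problem of rank $J$} is a triple $G=(V,b,w)$. Here $V$ is a finite set of points, $b(v)\in[0,1]$ is the mass of $v$, and every non-empty $e\subset V$ with $|e|\le J$ has a weight $w(e)\in[0,1]$. Its value is
\begin{align}
\val(G)&=\max\Big\{\sum_e w(e)\gamma(e):\ \gamma\ge0,\ \sum_{e\ni v}\gamma(e)\le b(v)\text{ for all }v\Big\}\label{eq:primal}\\
&=\min\Big\{\sum_v b(v)f(v):\ f\in[0,1]^V,\ \sum_{v\in e}f(v)\ge w(e)\text{ for all }e\Big\},\label{eq:dual}
\end{align}
where the equality is linear programming duality. We write $|G|=|V|$, so that $0\le\val(G)\le|G|$, and $G[A]$ for the restriction to $A\subset V$. An isomorphism is a bijection that preserves masses and weights. The \emph{edit distance} $\ed(G,G')$ is the least total number of points whose deletion from $G$ and $G'$ makes them isomorphic. It is a metric on isomorphism classes.

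\begin{theorem}[Stability under thinning]\label{thm:stab}
Fix $J\ge1$, $s\in(0,1)$ and a finite set $\Gamma\subset[0,1]$. For $n$ in an infinite set of integers, let $G_n,G_n'$ be packing problems of rank $J$ with at most $n$ points and with masses and weights in $\Gamma$. Suppose that $s$-samples $A_n,A_n'$ of their points can be coupled so that
\[
n^{-1}\ed(G_n[A_n],G'_n[A'_n])\to0\quad\text{in probability}.
\]
Then $\val(G_n)-\val(G_n')=o(n)$.
\end{theorem}

\subsection{Deviation Bounds}

\begin{theorem}[Estimation from a fixed fraction of the points]\label{thm:main}
For every $J\ge1$, $s\in(0,1)$ and $\eps>0$ there are $K<\infty$ and an isomorphism invariant function $h$ on packing problems of rank $J$ with the following properties.
\begin{enumerate}
\item Adding or deleting one point changes $h$ by at most $K$.
\item For every $G$ and an $s$-sample $A$ of its points, $\big|\E\, h(G[A])-\val(G)\big|\le\eps|G|$.
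\end{enumerate}
Consequently, with $n=|G|$,
\[
\E\big|h(G[A])-\val(G)\big|\le\eps n+K\sqrt n,\qquad
\PP\big(|h(G[A])-\val(G)|>2\eps n\big)\le2e^{-2\eps^2n/K^2}.
\]
\end{theorem}

\begin{proof}
The last display follows from 1.\ and 2.\ by the Efron--Stein and McDiarmid inequalities. Rounding masses and weights down to multiples of $1/q_0$ commutes with restriction, and by \eqref{eq:primal} and \eqref{eq:dual} it changes the value by at most $2|G|/q_0$. We may therefore restrict attention to problems with masses and weights in a finite set $\Gamma\ni0$.

Suppose that, for some $\eps$, no $K$ works. Fix an integer $K$. Let $\mathrm{Lip}_K$ be the set of functions on isomorphism classes that satisfy 1.\ and vanish on the empty problem. These are the $K$-Lipschitz functions for $\ed$ with that normalization. The set is convex and compact under pointwise convergence. Hence condition 2.\ is already infeasible for finitely many problems $G_1,\dots,G_m$.

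Let $P_G$ denote the law of the isomorphism class of $G[A]$. Then the vector $(\val(G_i))_i$ lies outside the compact convex set
\[
\big\{(P_{G_i}h+z_i)_i:\ h\in\mathrm{Lip}_K,\ |z_i|\le\eps|G_i|\big\}.
\]
Separate the two strictly by a linear form with integer coefficients. List each $G_i$ as often as the absolute value of its coefficient, in one list for each sign, and pad the shorter list with empty problems. This gives problems $H_1,\dots,H_k$ and $H_1',\dots,H_k'$ with
\begin{equation}\label{eq:sep}
\sum_i\big(\val(H_i')-\val(H_i)\big)>\eps\sum_i\big(|H_i|+|H_i'|\big)+Kk\,\mathsf W(P,P').
\end{equation}
Here $P=k^{-1}\sum_iP_{H_i}$, $P'=k^{-1}\sum_iP_{H_i'}$, and $\mathsf W$ is the $1$-Wasserstein distance for $\ed$, which enters through Kantorovich--Rubinstein duality.

Let $G$ be the disjoint union of $M$ copies of each $H_i$, with weight zero on sets that meet two copies. Define $G'$ likewise and put $n=|G|+|G'|$. The value is additive over copies, so \eqref{eq:sep} gives
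\[
\val(G')-\val(G)>\eps n,\qquad Mk\,\mathsf W(P,P')\le n/K.
\]
An $s$-sample of $G$ consists of $Mk$ pieces whose empirical distribution tends to $P$ as $M\to\infty$, and similarly for $G'$. Pair the pieces of the two samples optimally. For large $M\ge K$ this shows that $\ed(G[A],G'[A'])\le2n/K$ with probability at least $1-1/K$. Letting $K\to\infty$ contradicts Theorem~\ref{thm:stab}.
\end{proof}

\begin{theorem}[Expected deviation for the KRD]\label{thm:krd}
For $s\in(0,1)$ and $\eps>0$ there is $K=K(s,\eps)$ with the following property. For all $p\ge1$ and $C>0$ there is an estimator $\hat T$, which uses only the masses, cloud labels and mutual distances of the observed points, such that
\[
\E\big|\hat T-\KR^p_{p,C}(\mu,\nu)\big|\le C^p\big(\eps n+K\sqrt n\big)
\]
for all clouds $\mu,\nu$ with $n$ points in total, in any metric space.
\end{theorem}

\begin{proof}
Let $G$ consist of the points of both clouds. Give a pair with $x$ from $\mu$ and $y$ from $\nu$ the weight $(1-d^p(x,y)/C^p)_+$, and give all other sets weight zero. Then
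\[
\KR^p_{p,C}(\mu,\nu)=C^p\big(\M(\mu+\nu)/2-\val(G)\big).
\]
Estimate $\val(G)$ by Theorem~\ref{thm:main}. Estimate $\M(\mu+\nu)$ by the observed mass divided by $s$, which is unbiased and has variance at most $n/s$.
\end{proof}

\begin{remark}
We note three features of these estimators.
\begin{enumerate}
\item By the first property in Theorem~\ref{thm:main}, $m$ false detections change $h$ by at most $Km$.
\item Unequal efficiencies $s_x\ge s$ are covered if they are known at the observed points. One keeps an observed point $x$ with probability $s/s_x$.
\item After rounding, and given an upper bound on $n$, the conditions of Theorem~\ref{thm:main} are finitely many linear inequalities in $(h,K)$. Minimizing $K$ yields an estimator that is computable, though not efficiently.
\end{enumerate}
\end{remark}

\subsection{Limits of Estimability}

The error in Theorem~\ref{thm:main} cannot decay polynomially, and the theorem depends on the convexity of \eqref{eq:primal}.

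\begin{proposition}[Lower bounds]\label{prop:lower}
Let $s\in(0,1)$. For each of the following two statements there are $c>0$ and pairs of packing problems with $n\to\infty$ points, unit masses and weights in $\{0,1\}$, whose $s$-samples can be coupled to be isomorphic with probability tending to one.
\begin{enumerate}
\item The problems are bipartite of rank two, and their values differ by at least $cn/\log n$.
\item The problems have rank three, and their maxima in \eqref{eq:primal} over integer $\gamma$ differ by at least $cn$.
\end{enumerate}
\end{proposition}

\section{Unbalanced Optimal Transport Plans under Thinning}

A UOT plan of the complete clouds charges unobserved points, so we consider its linear statistics. Fix a known function $\varphi:\cY^2\to[-1,1]$. For example, if $\varphi$ is the indicator of $\{d\le r\}$, then $\int\varphi\,\mathrm d\pi$ is the mass matched within distance $r$, which underlies the colocalization curve of \citet{tameling}. For $\delta\ge0$ let $\cI_\delta$ be the closure of the interval
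\[
\Big\{\int\varphi\,\mathrm d\pi:\ \pi\in\Pi_\le(\mu,\nu),\ \mathcal C(\pi)\le\KR^p_{p,C}(\mu,\nu)+\delta C^pn\Big\}.
\]

\begin{theorem}[Confidence intervals for UOT plans]\label{thm:plan}
For $s,\eps\in(0,1)$ there is $c=c(s,\eps)>0$ with the following property. For all $\cY,p,C,\varphi$ there is an interval $\hat\cI$, computed from the observed points, such that for all clouds with $n$ points in total,
\[
\PP\big(\cI_0\subset\hat\cI\subset\cI_\eps+[-\eps n,\eps n]\big)\ge1-8e^{-cn}.
\]
\end{theorem}

\begin{proof}
For $|\lambda|\le1/2$ put $\Phi(\lambda)=\inf_\pi\{C^{-p}\mathcal C(\pi)+\lambda\int\varphi\,\mathrm d\pi\}$. Then
\[
\Phi(\lambda)=\M(\mu+\nu)/2-2\val(G_\lambda),
\]
where $G_\lambda$ has the pair weights $\frac12(1-d^p/C^p-\lambda\varphi)_+$. Take $\lambda=\eps/3$ and set
\[
a_-=\frac{\Phi(\lambda)-\Phi(0)}\lambda,\qquad a_+=\frac{\Phi(0)-\Phi(-\lambda)}\lambda .
\]
Concavity of $\Phi$ gives $a_-\le a_+$. Inserting an optimal plan into $\Phi(\pm\lambda)$ gives $\cI_0\subset[a_-,a_+]$.

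Let $\pi$ attain $\Phi(\lambda)$ up to $\theta\le\lambda n$. Then $\int\varphi\,\mathrm d\pi\le a_-+\theta/\lambda$. Since plans have mass at most $n$, we also have $C^{-p}\mathcal C(\pi)\le\Phi(0)+3\lambda n$. The same argument at $-\lambda$, with $\theta\to0$, shows that $[a_-,a_+]\subset\cI_\eps$.

Let $\hat n$ be the number of observed points divided by $s$. By Theorem~\ref{thm:main} and McDiarmid's inequality, with probability at least $1-8e^{-cn}$ we have $n/2\le\hat n\le2n$ and estimates of $\Phi(0)$ and $\Phi(\pm\lambda)$ with error at most $\lambda\eps n/16$. The resulting estimates $\hat a_\pm$ have error at most $\eps n/8$. Take $\hat\cI=[\hat a_--\eps\hat n/4,\ \hat a_++\eps\hat n/4]$.
\end{proof}

\section{Kantorovich--Rubinstein Barycenters under Thinning}

Consider clouds $\mu^1,\dots,\mu^J$ with $n$ points in total in a known space $\cY$. Given $\varphi:\cY\to[-1,1]$, let $\cI_\delta$ now denote the closure of $\{\int\varphi\,\mathrm d\xi:F(\xi)\le F^\star+\delta C^pn\}$. This is an interval because $F$ is convex.

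\begin{theorem}[Deviation bounds for barycenters]\label{thm:bary}
For $J\ge1$ and $s,\eps\in(0,1)$ there are $K,c>0$, depending only on $J,s,\eps$, with the following property. For all $\cY,p,C,\varphi$ there are estimators $\hat F$ and $\hat\cI$ such that, for all clouds,
\[
\E|\hat F-F^\star|\le C^p(\eps n+K\sqrt n),\qquad
\PP\big(\cI_0\subset\hat\cI\subset\cI_\eps+[-\eps n,\eps n]\big)\ge1-8e^{-cn}.
\]
\end{theorem}

\begin{proof}
We use a multi-marginal formulation, as in \citet{agueh}. For a set $e$ with at most one point from each cloud, for $y\in\cY$ and for $|\lambda|\le1/2$, put
\[
g_\lambda(e,y)=\frac1J\sum_{x\in e}\Big(1-\frac{d^p(x,y)}{C^p}\Big)-\frac12-\lambda\varphi(y).
\]
Let $G_\lambda$ give these sets the weights $\sup_yg_\lambda(e,y)_+\in[0,1]$, and all other sets weight zero. We claim that
\begin{equation}\label{eq:lift}
\Phi(\lambda):=\inf_\xi\Big\{C^{-p}F(\xi)+\lambda\int\varphi\,\mathrm d\xi\Big\}=\frac1{2J}\sum_i\M(\mu^i)-\val(G_\lambda).
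\end{equation}

Take $\xi$ and sub-couplings $\pi^i\in\Pi_\le(\mu^i,\xi)$. For an atom $y$ of $\xi$, choose independently for each $i$ the point $x$ of cloud $i$ with probability $\pi^i(x,y)/\xi(y)$, and no point with the remaining probability. Let $\gamma(e,y)$ be $\xi(y)$ times the probability that the chosen set is $e$. Then $\sum_y\gamma(\cdot,y)$ is feasible in \eqref{eq:primal}. The objective on the left of \eqref{eq:lift}, evaluated with the plans $\pi^i$, equals
\[
\frac1{2J}\sum_i\M(\mu^i)-\sum_{e,y}g_\lambda(e,y)\gamma(e,y).
\]
Conversely, every finitely supported $\gamma\ge0$ that obeys the mass constraints defines $\xi$ and $\pi^1,\dots,\pi^J$ with this objective value. As $g_\lambda(\emptyset,y)\le0$, the empty set can be omitted. This proves \eqref{eq:lift} and shows that the infimum can be restricted to $\M(\xi)\le n$.

The first assertion is now Theorem~\ref{thm:main} at $\lambda=0$. The second follows by applying the proof of Theorem~\ref{thm:plan} to this $\Phi$.
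\end{proof}

\section{Application: Extrapolation and Randomized Computation}\label{sec:app}

The uniformity of our bounds gives a transport analogue of the theorem of \citet{good}. Let $\mu,\nu$ be arbitrary finite Borel measures on a separable metric space, and put $m=\M(\mu+\nu)$. Points arrive according to independent Poisson processes with intensities $\mu$ and $\nu$ per unit time. Let $\hat\mu_t,\hat\nu_t$ be the counting measures at time $t$, divided by $t$.

\begin{corollary}[Extrapolation in the observation time]
For $R>1$ and $\eps>0$ there are $K=K(R,\eps)$ and a statistic $\hat T_t$ of the points seen by time $t$ such that, for all $\mu,\nu$ and $t>0$,
\[
\E\big|\hat T_t-\KR^p_{p,C}(\hat\mu_{Rt},\hat\nu_{Rt})\big|\le C^p\big(\eps m+K\sqrt{m/t}\big).
\]
\end{corollary}

\begin{proof}
Given the points seen by time $Rt$, those seen by time $t$ form a $(1/R)$-sample. Apply Theorem~\ref{thm:krd}, divide by $Rt$, and use $\E n=Rtm$ with Jensen's inequality.
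\end{proof}

Our results also show that a single mini-batch of sublinear size determines the transport cost.

\begin{corollary}[Assignment cost from a small submatrix]
There are $s_m\to0$ and estimators $\hat T_m$ with the following property. The estimator $\hat T_m$ sees only the submatrix of $c\in[0,1]^{m\times m}$ on independent $s_m$-samples of the rows and columns, and
\[
\sup_c\ \E\Big|\hat T_m-\min_\sigma\frac1m\sum_ic_{i\sigma(i)}\Big|\to0,
\]
where the minimum is over permutations.
\end{corollary}

\begin{proof}
With unit masses and pair weights $1-c_{ij}$, the minimum equals $1-\val(G)/m$. For each $k\ge2$, Theorem~\ref{thm:main} with $s=\eps=1/k$ gives error at most $3/k$ for all large $m$. Let $k$ grow slowly with $m$.
\end{proof}

\appendix

\section{Auxiliary Results}

Throughout, $J$, $\Gamma$ and an integer $q\ge1$ are fixed, and points carry masses $b(v)\in\Gamma$. We use the following identity twice. If $S$ is a $t$-sample, $e$ is a fixed set and $\mathsf P$ is any property of sets, then
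\begin{equation}\label{eq:loo}
\PP(S\cup e\text{ has }\mathsf P)=t^{-|e|}\,\PP(e\subset S\text{ and }S\text{ has }\mathsf P).
\end{equation}

\subsection{A Lift to Systems of Forbidden Patterns}

For a set $V$ of points let $\bar V=V\times\{0,\dots,q-1\}$. A \emph{pattern} is a set $T\subset\bar V$ with at most one element over each point, and $\supp T$ is its projection to $V$. It encodes the potential $f_T$ with $f_T(v)=a/q$ if $(v,a)\in T$, and $f_T=1$ outside $\supp T$.

A \emph{system} $\cH$ on $V$ is a family of non-empty patterns of size at most $J$, called its members. A pattern \emph{meets} a set of points if its support does. We use the following notation.
\begin{itemize}
\item A pattern is \emph{free} if it contains no member, and $\langle\cH\rangle$ is the system of all patterns of size at most $J$ that are not free.
\item $\min\cH$ consists of the inclusion-minimal members, and $\cH$ is \emph{reduced} if $\cH=\min\cH$.
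\item $\cH[U]$ is the system on $U\subset V$ formed by the members supported in $U$.
\item The \emph{degree} of a point is the number of members that meet it. A \emph{cover} is a set of points met by every member, and $\tau(\cH)$ is the least size of a cover.
\item For a pattern $I$, we put $\cH^I=\{e\in\cH:e\subset I\}$.
\end{itemize}
The constraints of \eqref{eq:dual} give the reduced system
\[
\cH_G=\min\Big\{T:\ 1\le|T|\le J,\ \sum_{v\in\supp T}f_T(v)<w(\supp T)\Big\}.
\]
It satisfies $\cH_G[U]=\cH_{G[U]}$. The systems constructed below need not describe convex constraints, so we relax them. For $B\subset V$ let $Q_\cH(B)$ be the convex hull of the vectors $f_T|_B$, where $T\subset\bar B$ is free. Define
\[
\rel(\cH)=\min\Big\{\sum_vb(v)f(v):\ f\in[0,1]^V,\ f|_B\in Q_\cH(B)\text{ whenever }|B|\le J\Big\}.
\]

\begin{lemma}[Properties of the relaxation]\label{lem:rel}\leavevmode
\begin{enumerate}
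\item If $\langle\cH_G\rangle\subset\langle\cH\rangle$, then $\val(G)\le\rel(\cH)$.
\item If $\cH\subset\cH'$, then $\rel(\cH)\le\rel(\cH')\le\rel(\cH)+\tau(\cH'\setminus\cH)$.
\item There is an $\cH_G$-free pattern $I_G$ such that $\rel(\cH)\le\val(G)+|G|/q+\tau(\cH^{I_G})$ for every system $\cH$ on $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1., let $1\le|B|\le J$ and let $T\subset\bar B$ be $\cH$-free. Either $f_T$ equals $1$ somewhere on $B$, or $\supp T=B$. In both cases $\sum_{v\in B}f_T(v)\ge w(B)$, and this inequality passes to the convex hull.

For 2., the first inequality is clear. Let $f$ be feasible for $\cH$ and raise it to $1$ on a cover $W$ of $\cH'\setminus\cH$. In a convex combination that represents $f|_B$, this amounts to deleting the elements over $W$ from each pattern. The resulting patterns are $\cH'$-free.

For 3., round a minimizer of \eqref{eq:dual} up to multiples of $1/q$ and write the result as $f_{I_G}$. This vector is feasible for $\cH\setminus\cH^{I_G}$. Now apply 2.
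\end{proof}

\subsection{Sparsification with a Short Description}

A \emph{refinement} is specified by integers $k,j$ and sets $S^0\subset S\subset\bar V$. It maps a reduced system $\cH$ to
\[
\cH^+=\min\Big(\cH\cup\big\{e\setminus P:\ e\in\cH,\ |e|=k,\ \emptyset\ne P\subsetneq e,\ P\subset S,\ |P\cap S^0|<j\big\}\Big).
\]
We have $\langle\cH\rangle\subset\langle\cH^+\rangle$, and members of $\cH^+$ of size at least $k$ belong to $\cH$. Moreover,
\begin{equation}\label{eq:commute}
\cH^+[U]=(\cH[U])^+\qquad\text{whenever }S\subset\bar U.
\end{equation}
Thus a refinement can be carried out on a sample that contains $S$.

\begin{lemma}[Sparsification]\label{lem:sparse}
For $\delta\in(0,1)$ there is $D(\delta)$ with the following property. Let $\cH$ be a reduced system on at most $n$ points and let $I$ be free. Then at most $J^2$ refinements, each with $|S|\le\delta n$, produce a system with at most $D(\delta)n$ members for which some $I'\subset I$ with $|I\setminus I'|\le\delta n$ is free.
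\end{lemma}

\begin{proof}
We perform one step for each $k=J,\dots,2$ and, within each $k$, for each $j=1,\dots,k$. For the current $\cH$ and $I$ write
\[
\cE_{k,j}=\{e\in\cH:|e|=k,\ |e\setminus I|\le j\}.
\]
As $I$ is free, $\cE_{k,0}=\emptyset$. Suppose that before step $(k,j)$ we have $|\cE_{k,j-1}|\le D_0n$, where $D_0\ge q$ depends only on $J,q,\delta$. Let $S$ be a $t$-sample of $\bar V$ with $t=\delta/(4J^4D_0)$. Refine with parameters $k,j,S$ and $S^0=S\setminus I$, and put
\[
I^+=I\setminus\bigcup\{e\in\cE_{k,j-1}:e\cap S\ne\emptyset\}.
\]
If a new member $e\setminus P$ lies in $I$, then $e\in\cE_{k,j-1}$ and $e\cap S\neq\emptyset$. Hence $I^+$ is $\cH^+$-free. Also
\[
\E|S|\le\delta n/4,\qquad \E|I\setminus I^+|\le J^2tD_0n=\delta n/(4J^2).
\]

Next we count the members of $\cE_{k,j}$ that survive. For $z\in\bar V\setminus I$ let $\mathcal F_z=\{e\in\cE_{k,j}:z\in e\}$. These families cover $\cE_{k,j}$. Suppose that $e,e'\in\mathcal F_z$ are distinct and $e'\subset S\cup e$. Then $P=e'\setminus e$ is a non-empty subset of $S$. It omits $z$, so $P\ne e'$ and $|P\setminus I|<j$. The refinement therefore adds $e\cap e'\subsetneq e$, and $e\notin\cH^+$. So a surviving $e\in\mathcal F_z$ is the only member of $\mathcal F_z$ inside $S\cup e$. By \eqref{eq:loo},
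\[
\E|\mathcal F_z\cap\cH^+|\le t^{-k}\sum_{e\in\mathcal F_z}\PP(e\text{ is the only member of }\mathcal F_z\text{ inside }S)\le t^{-J}.
\]

By Markov's inequality, some $S$ satisfies $|S|\le\delta n$, $|I\setminus I^+|\le\delta n/J^2$ and $|\cE_{k,j}\cap\cH^+|\le4qt^{-J}n$. The last family contains the family $\cE_{k,j}$ formed from $(\cH^+,I^+)$, so the induction continues. After step $(k,k)$ there are $O(n)$ members of size $k$, and later steps create no new ones. Finally, there are at most $qn$ members of size one.
\end{proof}

In Lemma~\ref{lem:sparse}, a shorter list of refinements gives a denser system. The next lemma removes this trade-off. We encode finite lists $\omega$ of non-negative integers and subsets of $V$ or $\bar V$ by a prefix-free binary code. An integer $m$ costs $O(\log(m+2))$ bits, and a set $S$ costs $\log_2\binom{qn}{|S|}+O(\log n)$ bits. The \emph{length} $\ell(\omega)$ depends on the sets only through their sizes, and $\sum_\omega2^{-\ell(\omega)}\le1$.

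\begin{lemma}[Sparsification with $o(n)$ bits]\label{lem:short}
Let $\cH_n$ be reduced systems on at most $n$ points with free patterns $I_n$. Along a subsequence there are lists of refinements of length $o(n)$ that turn $\cH_n$ into systems $\cR_n$ with the following properties.
\begin{enumerate}
\item $\tau(\cR_n^{I_n})=o(n)$.
\item For every $\eta>0$ there is an integer $\Delta(\eta)\ge1$ such that, for all large $n$, one can delete at most $\eta n$ points from $\cR_n$ and leave maximum degree at most $\Delta(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sparse} repeatedly with $\delta=2^{-l}$, for $l=\lceil\log_2n\rceil,\dots,2,1$ in this order. Let $\cH^{(l)}$ be the system after stage $l$. Then $|\cH^{(l)}|\le D(2^{-l})n$, and $\langle\cH^{(l)}\rangle\subset\langle\cH^{(k)}\rangle$ for $k\le l$. Put
\[
\mathcal D_j(k,l)=\big\{T\in\langle\cH^{(k)}\rangle\setminus\langle\cH^{(l)}\rangle:\ |T|\le j\big\}.
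\]
Pass to a subsequence along which all limits $\rho_j(k,l)=\lim_n\tau(\mathcal D_j(k,l))/n$ exist. We show by induction on $j\le J$ that
\begin{equation}\label{eq:cauchy}
\lim_{k\to\infty}\ \sup_{l\ge k}\rho_j(k,l)=0 .
\end{equation}

The case $j=0$ is trivial. The supremum is non-increasing in $k$. So if \eqref{eq:cauchy} holds for $j-1$ and fails for $j$, there are $\theta>0$ and $k_1<k_2<\cdots$ with
\[
\sup_{l\ge k_1}\rho_{j-1}(k_1,l)\le\theta,\qquad \rho_j(k_i,k_{i+1})\ge2\theta\quad\text{for all }i.
\]
Fix $M$ and a least cover $W$ of $\mathcal D_{j-1}(k_1,k_{M+1})$. Let $i\le M$ and let $T\in\mathcal D_j(k_i,k_{i+1})$ avoid $W$. A proper subset of $T$ in $\langle\cH^{(k_1)}\rangle$ would lie in $\langle\cH^{(k_{M+1})}\rangle\subset\langle\cH^{(k_{i+1})}\rangle$, which is impossible. Hence $T$ is minimal in $\langle\cH^{(k_1)}\rangle$, that is, $T\in\cH^{(k_1)}$. The families $\mathcal D_j(k_i,k_{i+1})$ are disjoint, so
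\[
\sum_{i=1}^M\tau(\mathcal D_j(k_i,k_{i+1}))\le M|W|+|\cH^{(k_1)}|.
\]
In the limit, $2\theta M\le\theta M+D(2^{-k_1})$. This is false for large $M$, which proves \eqref{eq:cauchy}.

Choose $l_n\to\infty$ so slowly that $\tau(\mathcal D_J(k,l_n))/n\le\rho_J(k,l_n)+1/l_n$ for all $k\le l_n$, and put $\cR_n=\cH^{(l_n)}$. The refinements used have total length
\[
O\Big(\log^2n+n\sum_{l\ge l_n}l2^{-l}\Big)=o(n).
\]
They remove at most $2^{1-l_n}n$ elements from $I_n$, and the points under these elements cover $\cR_n^{I_n}$. This gives 1.

Given $\eta$, choose $k$ so that the supremum in \eqref{eq:cauchy}, for $j=J$, is less than $\eta/2$. For large $n$, the systems $\cR_n$ and $\cH^{(k)}$ then coincide outside a set of at most $\eta n/2$ points. At most $\eta n/2$ points have degree above $2JD(2^{-k})/\eta$ in $\cH^{(k)}$. Deleting both sets gives 2.
\end{proof}

\subsection{Removal of Points of High Degree}

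The points deleted in Lemma~\ref{lem:short} cannot in general be recognized from a sample. We use the following substitute.

Fix a system $\cR$ on $V$ and integers $m,\Delta'$. Call $W'\subset U$ \emph{admissible for $U$} if $|W'|\le m$ and $\cR[U\setminus W']$ has maximum degree at most $\Delta'$. Call $e\in\cR[U]$ \emph{light in $U$} if it avoids more than half of the admissible sets for $U$. For $S\subset V$ define
\[
\cK(\cR,S)=\{e\in\cR:\ e\text{ is light in }S\cup\supp e\}.
\]
This operation also commutes with restriction:
\begin{equation}\label{eq:commute2}
\cK(\cR,S)[U]=\cK(\cR[U],S)\qquad\text{whenever }S\subset U.
\end{equation}

\begin{lemma}[Light members]\label{lem:light}
Suppose that $V$ has an admissible set, and that $\cR[V\setminus W]$ has maximum degree at most $\Delta$ for some $W\subset V$. If $S$ is a $t$-sample of $V$ and $\cK=\cK(\cR,S)$, then
\[
\E|\cK|\le2t^{-J}\Delta'|V|,\qquad \E\,\tau(\cR\setminus\cK)\le|W|+2t^{-J}\Delta m.
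\]
\end{lemma}

\begin{proof}
Every $U\subset V$ has an admissible set. Each admissible set is avoided by at most $\Delta'|V|$ members of $\cR[U]$, and is met by at most $\Delta m$ members of $\cR[U\setminus W]$. Average over the admissible sets. It follows that at most $2\Delta'|V|$ members are light in $U$, and that at most $2\Delta m$ members of $\cR[U\setminus W]$ are not.

Apply \eqref{eq:loo} to the support of each member and sum. This gives the first bound. It also shows that, in expectation, at most $2t^{-J}\Delta m$ members of $\cR\setminus\cK$ avoid $W$. Adding one point of each such member to $W$ gives a cover.
\end{proof}

\subsection{Inversion of Thinning for Sparse Systems}

Given a system and a point $v$, let $X_0=\{v\}$ and let $X_{i+1}$ be the union of $X_i$ with the supports of the members that meet $X_i$. For $r\ge1$, the \emph{ball} $\mathsf B_r(\cH,v)$ consists of the root $v$, the points of $X_r$ with their masses, and the members that meet $X_{r-1}$. Its size is $|X_r|$. There are finitely many isomorphism types $\beta$ of each size. Let $N_{r,\beta}(\cH)$ be the number of points whose $r$-ball has type $\beta$.

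A sequence of systems $\cH_n$ on at most $n$ points is \emph{uniformly sparse} if $|\cH_n|=O(n)$ and any sets of $o(n)$ points are met by $o(n)$ members. Such a sequence has two further properties for each $r$.
\begin{enumerate}
\item[(U1)] Only $o(n)$ of the $r$-balls meet a given set of $o(n)$ points.
\item[(U2)] $\lim_{M\to\infty}\limsup_n n^{-1}\#\{v:|\mathsf B_r(\cH_n,v)|>M\}=0$.
\end{enumerate}
Property (U1) follows by induction on $r$. For (U2), let $M_n\to\infty$. A ball of size above $M_n$ contains a point of degree at least $d_n$, for some $d_n\to\infty$. There are $o(n)$ such points, so (U1) applies.

\begin{lemma}[Inversion of thinning]\label{lem:invert}
Let $\cH_n,\cH_n'$ be uniformly sparse, let $u\in(0,1)$, and let $A,A'$ be $u$-samples of their points. If
\[
\E N_{r,\beta}(\cH_n[A])-\E N_{r,\beta}(\cH'_n[A'])=o(n)\qquad\text{for all }r,\beta,
\]
then $\rel(\cH_n)-\rel(\cH_n')=o(n)$.
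\end{lemma}

\begin{proof}
\emph{Step 1. The relaxation is local.} We show that for $\epsilon>0$ there are $r$ and a function $\phi$ from types of $r$-balls to $[0,1]$ such that
\begin{equation}\label{eq:local}
\Big|\rel(\cH)-\sum_v\phi(\mathsf B_r(\cH,v))\Big|\le2\epsilon n\qquad\text{for }\cH\in\{\cH_n,\cH_n'\}.
\end{equation}
First delete all members that meet a point of degree above $\Delta$. For a large constant $\Delta$ this changes $\rel$ by at most $\epsilon n$, by Lemma~\ref{lem:rel}. Call the new system $\cH$ again.

The set $Q_\cH(B)$ is the product of the corresponding sets for the connected components of $\cH[B]$. So only connected sets $B$ with $|B|\le J$ matter, and each point lies in at most $c=c(J,\Delta)$ of them. Subsets of free patterns are free, so $Q_\cH(B)$ is closed under increasing coordinates within $[0,1]$.

Let $\delta_B(f)$ be the Euclidean distance from $f|_B$ to $Q_\cH(B)$, and consider
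\[
\Psi(f)=\sum_vb(v)f(v)+\theta\sum_{B\text{ connected}}\delta_B(f)^2 .
\]
This function is convex, its gradient is $2\theta c$-Lipschitz, and its minimum over $[0,1]^V$ is at most $\rel(\cH)$. Run $N$ steps of projected gradient descent on $[0,1]^V$ from $f\equiv1$ with step size $1/(2\theta c)$. The objective does not increase, and by the standard bound \citep[Theorem~3.1]{beck} the output $f$ satisfies
\[
\Psi(f)\le n,\qquad \Psi(f)\le\rel(\cH)+\theta cn/N.
\]
The vector $\tilde f(v)=\min\{1,f(v)+\sum_{B\ni v}\delta_B(f)\}$ dominates the projection of $f|_B$ onto $Q_\cH(B)$ for each $B$, so it is feasible. By the Cauchy--Schwarz inequality,
\[
\rel(\cH)\le\sum_vb(v)\tilde f(v)\le\rel(\cH)+\theta cn/N+Jn\sqrt{c/\theta}.
\]
Choose $\theta$ and then $N$ large. The number $b(v)\tilde f(v)$ depends only on the type of a ball of bounded radius around $v$ in the original system. This proves \eqref{eq:local}.

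\emph{Step 2. Damped statistics.} Fix $z\in(0,1)$. For an $x$-sample $A_x$ write $\mathsf B_v=\mathsf B_r(\cH_n[A_x\cup\{v\}],v)$ and put
\[
g_n(x)=\frac1n\sum_v\E\big[\phi(\mathsf B_v)z^{|\mathsf B_v|}\big].
\]
Define $g_n'$ likewise. Both are polynomials in $x$. For $x\le u$, an $x$-sample is an $(x/u)$-sample of a $u$-sample. Hence
\[
xn\,g_n(x)=\sum_\beta\psi_x(\beta)\,\E N_{r,\beta}(\cH_n[A]),
\]
with coefficients $\psi_x(\beta)\in[0,1]$ that do not depend on the system. Balls only shrink under sampling. The hypothesis and (U2) therefore give $g_n(x)-g_n'(x)\to0$ for $0<x\le u$.

\emph{Step 3. Analytic continuation.} Fix $x\in(0,1)$ and a point $v$. We determine $\mathsf B_v$ by asking which points are present. For $i=0,\dots,r-1$, go through the members of $\cH_n$ that meet the set $X_i$ of the sampled system, in a fixed order. Skip a member if one of its points is known to be absent, or if all are known to be present. Otherwise query all of its unknown points, and call this round a success if all of them are present.

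Each round makes at most $J$ queries and succeeds with conditional probability at least $x^J$. Each success places newly queried points in $\mathsf B_v$, so there are at most $|\mathsf B_v|$ successes. Define $\kappa>0$ by
\[
(1+\kappa)^J\big(1-(1-z)x^J\big)=1.
\]
Then $(1+\kappa)^{\#\text{queries}}z^{\#\text{successes}}$ is a supermartingale over the rounds. Thus
\[
\E\big[(1+\kappa)^{\#\text{queries}}z^{|\mathsf B_v|}\big]\le1.
\]
An outcome with $a$ positive and $a'$ negative answers contributes $\zeta^a(1-\zeta)^{a'}\phi(\mathsf B_v)z^{|\mathsf B_v|}$ to the term of $v$ in the polynomial $ng_n(\zeta)$. If $\zeta\in\mathbb C$ and $|\zeta-x|<\kappa\min(x,1-x)$, then
\[
|\zeta^a(1-\zeta)^{a'}|\le(1+\kappa)^{a+a'}x^a(1-x)^{a'}.
\]
So $|g_n|$ and $|g_n'|$ are at most $1$ on a connected complex neighbourhood of $(0,1)$ that does not depend on $n$. By Vitali's theorem and Step 2, $g_n(x)-g_n'(x)\to0$ for all $x\in(0,1)$.

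\emph{Step 4. Removal of the damping.} For every $M$,
\[
\Big|g_n(x)-\frac1n\sum_v\phi(\mathsf B_r(\cH_n,v))\Big|\le1-(xz)^M+\frac1n\#\{v:|\mathsf B_r(\cH_n,v)|>M\},
\]
and the same holds for $\cH'_n$. Let $n\to\infty$, then $x,z\to1$, and then $M\to\infty$. This shows that the sums in \eqref{eq:local} for $\cH_n$ and $\cH_n'$ differ by $o(n)$. As $\epsilon$ was arbitrary, the lemma follows.
\end{proof}

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Stability under Thinning}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We drop the index $n$ and write $V,V'$ for the point sets. Define $u$ by $(1-u)^2=1-s$. Fix $q\ge1$ and $\eta>0$. By symmetry it suffices to show that every subsequence has a further subsequence along which
\begin{equation}\label{eq:goal}
\val(G')\le\val(G)+n/q+12Ju^{-J}\eta n+o(n).
\end{equation}

\emph{Step 1. Splitting the samples.} Given $(A,A')$, choose sets $Y\subset A$ and $Y'\subset A'$ and an isomorphism that realize the edit distance. Identify $A\setminus Y$ with $A'\setminus Y'$ through the isomorphism, and call this common part $U$.

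Mark each point of $A$ independently with $\{1\}$, $\{2\}$ or $\{1,2\}$, with probabilities $u(1-u)/s$, $u(1-u)/s$ and $u^2/s$. Do the same for $A'$, using the same marks on $U$. Let $A_i$ and $A_i'$ be the sets of points whose mark contains $i$. Then $A_1,A_2$ are independent $u$-samples of $V$, and $A_1',A_2'$ are independent $u$-samples of $V'$. Given $(A,A')$, the set $A_1\setminus Y=A_1'\setminus Y'$ is a $(u/s)$-sample of $U$.

\emph{Step 2. A deviation bound for all descriptions.} For each system $\cE$ on $V$ fix a chain $\cE_1\subset\cE_2\subset\cdots$, where $\cE_\Lambda$ is an inclusion-maximal subsystem of $\cE$ of maximum degree at most $\Lambda$. Every member outside $\cE_\Lambda$ meets a point of degree $\Lambda$ in $\cE_\Lambda$. Hence
\begin{equation}\label{eq:chain}
\tau(\cE\setminus\cE_\Lambda)\le J|\cE_\Lambda|/\Lambda,\qquad\tau(\cE)\le J|\cE_1|.
\end{equation}

A \emph{description} $\omega$ specifies the following.
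\begin{itemize}
\item A list of refinements, which turns $\cH_G$ into a system $\cR$.
\item A set $Y_0\subset V$ and integers $m,\Delta'$, which define $\cK=\cK(\cR,A_1\setminus Y_0)$.
\item One of the systems $\cE\in\{\cK,\ \cR\setminus\cK,\ \cR^{I_G}\}$ and integers $\Lambda,r\ge1$.
\item One of the statistics $Z_\omega(S)=|\cE_\Lambda[S]|$ or $Z_\omega(S)=N_{r,\beta}(\cE_\Lambda[S])$, where the types $\beta$ are enumerated by integers.
\end{itemize}
The function $Z_\omega$ is determined by $\omega$ and $A_1$. Adding or removing one point of $S$ changes it by at most $(1+J\Lambda)^r$. Let $\bar Z_\omega$ be its mean under a $u$-sample. Conditionally on $A_1$, McDiarmid's inequality shows that
\begin{equation}\label{eq:occam}
|Z_\omega(A_2)-\bar Z_\omega|\le(1+J\Lambda)^r\sqrt{n(\ell(\omega)+\log n)}
\end{equation}
fails with probability at most $2n^{-2}2^{-\ell(\omega)}$.

Let $\Omega$ be the event that \eqref{eq:occam} and its counterpart for $G'$ hold for all descriptions. Then $\PP(\Omega)\ge1-4n^{-2}$. For all large $n$ we can therefore fix a value of $(A,A')$ such that
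\[
|Y|+|Y'|=o(n),\qquad \PP(\Omega\mid A,A')\ge3/4.
\]
From now on only the marks are random.

Suppose that $\Omega$ holds and that $\cE$ has a description of length $o(n)$. For fixed $\Lambda$, \eqref{eq:occam} gives
\[
u^J|\cE_\Lambda|\le|\cE_\Lambda[A_2]|+o(n)\le|\cE_\Lambda[U]|+\Lambda|Y|+o(n).
\]
Combining this with \eqref{eq:chain} and $|\cE_1[U]|\le\tau(\cE[U])$, we obtain
\begin{equation}\label{eq:transfer}
|\cE_\Lambda|\le u^{-J}|\cE[U]|+o(n),\qquad\tau(\cE)\le Ju^{-J}\tau(\cE[U])+o(n).
\end{equation}
The same bounds hold on $V'$.

\emph{Step 3. A common sparsification.} Apply Lemma~\ref{lem:short} to the system $\cH_G[U]=\cH_{G'}[U]$ and the free pattern $I_G\cap\bar U$. The resulting refinements use only subsets of $\bar U$, so we can apply them to $\cH_G$ and to $\cH_{G'}$. This gives systems $\cR$ on $V$ and $\cR'$ on $V'$. By \eqref{eq:commute}, $\cR[U]=\cR'[U]$ is the system provided by the lemma.

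Put $\Delta=\Delta(\eta)$, $\eta'=\eta u^J/\Delta$, $m=\lfloor\eta'n\rfloor$ and $\Delta'=\Delta(\eta')$. With these parameters let
\[
\cK=\cK(\cR,A_1\setminus Y),\qquad \cK'=\cK(\cR',A_1'\setminus Y').
\]
By \eqref{eq:commute2}, $\cK[U]=\cK'[U]$. Apply Lemma~\ref{lem:light} to $\cR[U]$ with $t=u/s\ge u$. By Markov's inequality, each of the bounds
\[
|\cK[U]|\le8u^{-J}\Delta'n,\qquad\tau\big((\cR'\setminus\cK')[U]\big)\le12\eta n
\]
fails with probability at most $1/4$. Fix marks for which both bounds and $\Omega$ hold. All objects are now deterministic, and the systems just constructed have descriptions of length $o(n)$.

By \eqref{eq:transfer} we have $\tau(\cR^{I_G})=o(n)$ and $\tau(\cR'\setminus\cK')\le12Ju^{-J}\eta n+o(n)$. Lemma~\ref{lem:rel} then gives
\begin{align*}
\rel(\cK)&\le\rel(\cR)\le\val(G)+n/q+o(n),\\
\val(G')&\le\rel(\cR')\le\rel(\cK')+12Ju^{-J}\eta n+o(n).
\end{align*}
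For \eqref{eq:goal} it remains to show that $\rel(\cK)-\rel(\cK')=o(n)$.

\emph{Step 4. Comparison of the sparse systems.} Pass to a subsequence along which $|\cK_\Lambda|/n\to a_\Lambda$ and $|\cK'_\Lambda|/n\to a'_\Lambda$ for every $\Lambda$. By \eqref{eq:transfer}, these limits increase to finite numbers $a$ and $a'$. Let $\Lambda_n\to\infty$ so slowly that, with $\cH=\cK_{\Lambda_n}$ and $\cH'=\cK'_{\Lambda_n}$, the following hold:
\begin{itemize}
\item $|\cH|/n\to a$ and $|\cH'|/n\to a'$;
\item for all fixed $r$ and $\beta$, the right side of \eqref{eq:occam} for these two systems is $o(n)$.
\end{itemize}
For each fixed $\Lambda$, a set $W$ is met by at most $\Lambda|W|+(a-a_\Lambda)n+o(n)$ members of $\cH$. So $\cH$ is uniformly sparse, and likewise $\cH'$.

By \eqref{eq:chain}, the systems $\cK\setminus\cH$ and $\cK'\setminus\cH'$ have covers of size $o(n)$. After deleting these covers and the sets $Y,Y'$, the systems $\cH[A_2]$ and $\cH'[A_2']$ coincide. By (U1),
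\[
N_{r,\beta}(\cH[A_2])-N_{r,\beta}(\cH'[A_2'])=o(n)\qquad\text{for all }r,\beta.
\]
By \eqref{eq:occam}, the same holds for the means of these counts under fresh $u$-samples. Lemma~\ref{lem:invert} gives $\rel(\cH)-\rel(\cH')=o(n)$. Finally, Lemma~\ref{lem:rel} gives $\rel(\cK)=\rel(\cH)+o(n)$ and $\rel(\cK')=\rel(\cH')+o(n)$.
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Both constructions use pairs of parallel chains of points. A \emph{cut} is a position at which the points of both chains are unobserved. Each position is a cut with probability $(1-s)^2$, independently of the others. Exchanging the parts of the two chains beyond the first cut preserves the probability of a sample and its isomorphism type.

For 1., give weight one to the edges of the following paths. The first gadget consists of paths on the positions $\{1,\dots,2\ell\}$ and $\{2,\dots,2\ell+1\}$. The second consists of paths on $\{1,\dots,2\ell+1\}$ and $\{2,\dots,2\ell\}$. Both have $4\ell$ points, and their values are $2\ell$ and $2\ell-1$. The exchange couples their samples whenever there is a cut in $\{2,\dots,2\ell\}$. Take $m$ copies of each gadget, with $\ell$ a sufficiently large multiple of $\log m$. Then all copies have a cut with probability tending to one, and the values differ by $m\ge cn/\log n$.

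For 2., we use twisted covers in the manner of \citet{cai}. By \citet{morgenstern}, for infinitely many $m$ there is a cubic graph $X$ on $m$ vertices with girth at least $c_0\log m$ and least eigenvalue at least $-2\sqrt2$, where $c_0>0$ is absolute. By Hoffman's bound, its independence number is less than $0.49m$.

A double cover of $X$ is specified by declaring each edge parallel or crossed. The all-parallel cover has independence number less than $0.98m$. The all-crossed cover is bipartite and has independence number $m$. Subdivide every edge of a cover by $2k$ new vertices, which raises the independence number by $3mk$. Take the $n=3m(2k+1)$ edges of the subdivided graph as points, and give weight one to the set of edges at each vertex. The integer maximum in \eqref{eq:primal} is then the independence number. It differs by at least $0.02m$ between the two covers.

Above each edge of $X$ lie two chains of $2k+1$ points. Let $E_0$ be the set of edges of $X$ without a cut. Its law is the same for all covers. Given $E_0$, the law of the isomorphism type of the sample is unchanged by two moves. One may switch an edge outside $E_0$ between parallel and crossed, by the exchange above. One may also switch all three edges at a vertex, by relabelling its two copies. If $E_0$ is a forest, these moves connect all covers.

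With $\rho=(1-(1-s)^2)^{2k+1}$, the probability that $E_0$ contains a cycle is at most $3m\sum_{l\ge c_0\log m}(2\rho)^l$. For a sufficiently large constant $k$, this tends to zero.
\end{proof}

\end{document}
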